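\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\happy}{\textsf{HaPPY-Mine}}
\newcommand{\eps}{\varepsilon}

\title{Hashrate-Pegged Rewards Against a Committed Miner: A Tight Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hashrate-Pegged Rewards Against a Committed Miner}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\happy{} (Kiffer and Rajaraman) lowers the block reward as the total hashrate
grows. When miners move simultaneously, this can hold each of them to a small
share of the hashrate. We ask whether any bounded reward that depends on the
total hashrate and is divided proportionally can do the same against a miner
who commits first. Costs are linear, and the other miners respond with a pure
equilibrium, the committed miner's favorite if there are several.

Suppose the designer knows only that there are between $\ell$ and $N$ other
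miners and that costs lie in $[a,b]$, where $b\ge 2a>0$. To hold the first
mover to a share $\alpha<1$, the designer must give up hashrate. For
$\ell\ge4/\alpha$, the best possible guarantee is
$\Theta_\alpha\big((\ell/N)^{(1-\alpha)/\alpha}/b\big)$. If all miners have
the same cost, there is a threshold: the same law holds for every
$\alpha<1/2$, while a static reward achieves $\alpha=1/2$ with hashrate
$\Theta(1/b)$. The equal-cost results also hold for a Sybil attacker who splits
into independently acting miners. The impossibility results assume neither
continuity nor monotonicity. They are matched by a variant of \happy{} whose
exponent grows as the reward falls.
\end{abstract}

\section{Introduction}

A proof-of-work blockchain needs a large total hashrate, and it needs that
hashrate to be spread over many miners. A static block reward serves the first
goal better than the second, because modest differences in cost produce
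concentrated equilibria~\cite{AW}. Kiffer and Rajaraman~\cite{KR} proposed
\happy, which pays $\min(1,(Q/H)^\delta)$ when the total hashrate is $H$. A
large miner who expands then lowers the value of the hashrate it already owns.
In an equilibrium with $H>Q$, no miner holds more than a $1/(\delta+1)$ share,
whatever the costs.

This guarantee assumes that each miner takes the hashrate of the others as
fixed. But hardware is bought in advance, and a large purchase changes what
rivals choose to buy. A miner can have a similar effect by setting up several
operations that are managed independently. The appendix of~\cite{KR} computes
that, under a static reward and equal costs, such a Sybil attacker does best by
creating as many identities as it has rivals. It then holds half of the
hashrate.

A miner who can commit in either way therefore reaches the threshold of a
majority attack with no cost advantage at all. Can a better reward function
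prevent this, and at what price?

\subsection{Main contributions}

We consider every reward function $r(H)\in[0,1]$ that is divided in proportion
to hashrate. Costs are linear and lie in $[a,b]$. The committed miner, or
\emph{leader}, faces $n$ \emph{followers}, who play the pure equilibrium that
the leader prefers. The designer knows only that $\ell\le n\le N$, as is natural
when identities are free.

\begin{enumerate}
\item We show that \happy{} offers little protection against a first mover
when $n$ is much larger than $\delta+1$. With equal costs the leader takes a
share of at least $1/2-O(\delta/n)$. A relative cost advantage of
$(\delta+1)/n$ over identical followers gives it all of the hashrate.

\item We prove a lower bound on the hashrate that any reward function must give
up. A function that holds the leader to a share $\alpha$ can guarantee a
hashrate of only $O_\alpha\big((\ell/N)^{(1-\alpha)/\alpha}/(b-a)\big)$. This
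holds for every $\alpha<1$ when costs may differ, and for every $\alpha<1/2$
when all miners have the same unknown cost. For example, a cap of one third
loses a factor of order $(N/\ell)^2$.

\item For $\ell\ge4/\alpha$ and $b\ge2a$, we match this bound up to a factor
depending only on $\alpha$. The reward function is continuous and
nonincreasing, and the followers have a unique pure equilibrium after every
commitment.

\item For equal costs, we prove the same threshold at $1/2$ and the same tight
rate in the Sybil game of~\cite{KR}, with a single attacker.
\end{enumerate}

For a fixed smooth and decreasing demand curve, a Stackelberg leader's share is
known to tend to $1/2$ as the number of identical followers
grows~\cite{Hin19}. That limit does not constrain a designer who chooses the
curve with $N$ in mind, or who uses kinks and jumps. Our bounds hold for finite
$N$ and uniformly over all reward functions.

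\smallskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:bg} defines the games, and Section~\ref{sec:happy} examines a
first mover under \happy. Section~\ref{sec:general} proves the lower bound and
gives the matching construction. Section~\ref{sec:sybil} treats Sybil attacks.
Sections~\ref{sec:disc} and~\ref{sec:related} discuss the assumptions and
related work. Deferred proofs are in the appendix.

\section{Background}\label{sec:bg}

\noindent\textbf{Mining with a pegged reward.}
We use the model of~\cite{AW,KR}. A \emph{reward function} is any map
$r:(0,\infty)\to[0,1]$. We call $p(H)=r(H)/H$ the \emph{price} of hashrate. A
miner with cost $c_i>0$ and hashrate $q_i\ge0$ has utility
\[
U_i(q)=q_i\,\big(p(H)-c_i\big),\qquad H=\sum_j q_j ,
\]
with $U_i=0$ if $q_i=0$. Costs are measured in units of the maximum block
reward. Hence a coin whose value can move by a factor $b/a$ gives costs that
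range over $[a,b]$, even if all miners are identical. If a miner best-responds
with $q_i>0$, then
\begin{equation}\label{eq:active}
p(H)\ge c_i\qquad\text{and so}\qquad H\le 1/c_i .
\end{equation}

\smallskip
\noindent\textbf{Two forms of commitment.}
In the \emph{first-mover game}, the leader (miner $0$) chooses $q_0$, and then
the followers $1,\dots,n$ choose simultaneously. An \emph{outcome} is a profile
with $H>0$ in which every follower best-responds.

In the \emph{Sybil game}, all miners have the same cost. The leader creates
$k\ge1$ identities, each of which maximizes its own utility, and collects their
profits. An outcome is a value of $k$ together with a symmetric pure
equilibrium of the $(n+k)$-miner game with $H>0$. Here $q_0=kH/(n+k)$.

In both games the leader's \emph{share} is $s=q_0/H$. We write $V_n$ for the
supremum of the leader's utility over outcomes, so $V_n\le1$. An outcome is
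\emph{optimal} if it attains $V_n$.

\smallskip
\noindent\textbf{The design problem.}
Fix integers $1\le\ell\le N$ and costs $0<a<b$. A \emph{general instance} has
$n\in[\ell,N]$ followers and arbitrary costs in $[a,b]$. It is a
\emph{common-cost instance} if all costs, including the leader's, are equal.

\begin{definition}
Let $0<\alpha<1$ and $h>0$. A reward function is \emph{$(\alpha,h)$-safe} on a
set of instances if each of them has an optimal outcome with $s\le\alpha$ and
$H\ge h$.
\end{definition}

Asking for only one such outcome strengthens the impossibility results. In our
positive results every optimal outcome qualifies. Throughout, we write
\[
\kappa=\frac{1-\alpha}{\alpha},\qquad
\Gamma_n=\left(\frac{\ell+1/\alpha}{n+1/\alpha}\right)^{\kappa},\qquad
z_+=\max(z,0).
\]

\section{A First Mover under \happy}\label{sec:happy}

Call $r$ \emph{regular} if, for some $Q>0$, it equals $1$ on $(0,Q]$, it is
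positive and continuously differentiable on $[Q,\infty)$, and the elasticity
\[
\eps(H)=-\frac{d\ln p}{d\ln H}=1-\frac{d\ln r}{d\ln H}
\]
is nondecreasing on $(0,\infty)$. At $Q$ we use the right derivative. \happy{}
is regular, with $\eps=1$ below $Q$ and $\eps=\delta+1$ from $Q$ on. The
equilibrium conditions of~\cite{KR} extend to all regular functions.

\begin{proposition}[Best responses]\label{prop:br}
Let $r$ be regular. In a profile with total hashrate $H\neq Q$, $H>0$, miner
$i$ best-responds if and only if
\begin{equation}\label{eq:br}
\frac{q_i}{H}=\frac{(1-c_i/p(H))_+}{\eps(H)} .
\end{equation}
If $H=Q$, it best-responds if and only if $q_i/H$ lies between the right side
of~\eqref{eq:br} and $(1-c_iQ)_+$.
\end{proposition}
\begin{proof}
The derivative of $U_i$ in $q_i$ is $p(H)\,[\,1-c_i/p(H)-\eps(H)q_i/H\,]$,
where the left derivative at $H=Q$ uses $\eps=1$. The bracket is strictly
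decreasing in $q_i$. So the first-order conditions, one-sided at $q_i=0$ and at
$H=Q$, are necessary and sufficient. \qed
\end{proof}

\noindent\textbf{Case: static reward.}
Let all costs equal $c$. The leader makes a profit only if $\mu=1-cH$ is
positive. Each follower then has share $\mu$, and the leader earns
$\mu(1-n\mu)$. The maximum is at $\mu=1/(2n)$, where
\begin{equation}\label{eq:static}
s=\frac12,\qquad H=\frac1c\Big(1-\frac1{2n}\Big)\ge\frac1{2c}.
\end{equation}
In the Sybil game $\mu=1/(n+k)$, and the leader reaches the same optimum with
$k=n$.

\smallskip
\noindent\textbf{Case: general $\delta$.}
With many followers, the peg changes little. The next proposition is proved in
Appendix~\ref{app:happy}.

\begin{proposition}\label{prop:happy}
Consider the first-mover game under \happy{} with any $Q>0$, and with
$n>\delta+1$ followers of cost $c$. Optimal outcomes exist for $c_0\le c$, and
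they satisfy the following.

\noindent(a) If $c_0=c$, then $s\ge\frac12-\frac{\delta}{8(n-\delta-1)}$.

\noindent(b) If $c_0\le\big(1-\frac{\delta+1}{n}\big)c$, then $s=1$.
\end{proposition}

For example, take $\delta=1$, forty identical rivals and a $5\%$ cost
advantage. In a simultaneous equilibrium with $H>Q$, equation~\eqref{eq:br}
gives the cheaper miner a share of $1/21$. If it moves first, its share is $1$.

\section{Analysis of General Reward Functions}\label{sec:general}

\subsection{The lower bound}

For an arbitrary $r$ we cannot compute equilibria. Instead we turn an outcome
of one instance into an outcome of another with the same total hashrate, and
hence the same price. This gives two constraints on the leader's profit. If its
share is at most $\alpha$, its profit must fall quickly as followers are added.
If its share is below $1/2$, its profit must \emph{rise} with the common cost,
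at a rate proportional to the hashrate. The two are compatible only if the
hashrate is small.

In this subsection $r$ is an arbitrary reward function.

\begin{proposition}[Absorbing a follower]\label{prop:absorb}
In either game, removing a follower from an outcome and giving its hashrate to
the leader yields an outcome of the instance without that follower.
\end{proposition}
\begin{proof}
Each remaining follower has the same hashrate and faces the same total from the
others. In the Sybil game, the removed follower becomes one more identity of
the leader. \qed
\end{proof}

\begin{proposition}[Raising the cost]\label{prop:scale}
Suppose a miner of cost $c$ best-responds with hashrate $y$ in a profile of
total $H$, and let $M=p(H)-c$. If $0<d<M$, then a miner of cost $c+d$ and
hashrate $(1-d/M)y$ best-responds in a profile of the same total $H$.
\end{proposition}
\begin{proof}
Let $u=d/M$. The new miner's utility is $(1-u)^2yM\ge0$. Suppose it deviates to
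$z>0$, and put $x=z+uy$. The total becomes $T=H-y+x$, which the original miner
could have reached by playing $x$. Hence $p(T)-c\le yM/x$, and the deviation
earns
\begin{align*}
z\,\big(p(T)-c-uM\big)&\le M(x-uy)\Big(\frac yx-u\Big)\\
&=M\Big[(1+u^2)y-u\Big(x+\frac{y^2}{x}\Big)\Big]\le(1-u)^2yM,
\end{align*}
because $x+y^2/x\ge2y$. \qed
\end{proof}

We call $M$ the \emph{margin}. It is positive for almost every cost.

\begin{proposition}[Zero margins]\label{prop:zero}
There are only countably many costs $c$ for which a miner of cost $c$ can
best-respond with positive hashrate and zero margin.
\end{proposition}
\begin{proof}
Such a miner, with hashrate $y>0$, earns $0$. So $p(T)\le c=p(H)$ for all
$T>H-y$. Thus $c=\sup_{T>\xi}p(T)$ for any rational $\xi\in(H-y,H)$, and there
are countably many rationals. \qed
\end{proof}

\begin{lemma}[Profit falls with the number of followers]\label{lem:decay}
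In either game, fix a cost $c$ for all followers and a cost $c_0\le c$ for the
leader. Suppose that for every $n\in[\ell,N]$ some optimal outcome has
$s\le\alpha$. Then $V_n\le\Gamma_n$ for all $0\le n\le N$.
\end{lemma}
\begin{proof}
For $n\le\ell$ we have $V_n\le1\le\Gamma_n$. For $n>\ell$, take an optimal
outcome with $s\le\alpha$. Some follower is active, so $p(H)\ge c_0$
by~\eqref{eq:active}. The largest follower has hashrate at least
$(H-q_0)/n\ge\kappa q_0/n$. By Proposition~\ref{prop:absorb},
\[
V_{n-1}\ge(1+\kappa/n)\,V_n .
\]
Since $1+\kappa=1/\alpha$,
\[
\ln\Big(1+\frac\kappa n\Big)\ge\frac{\kappa}{n+\kappa}
\ge\kappa\ln\frac{n+1+\kappa}{n+\kappa}=\ln\frac{\Gamma_{n-1}}{\Gamma_n}.
\]
The claim follows by induction. \qed
\end{proof}

\begin{lemma}[Profit rises with the common cost]\label{lem:growth}
Let $\alpha<1/2$, and let $r$ be $(\alpha,h)$-safe in the first-mover game on
the common-cost instances with $N$ followers. Write $V(c)$ for $V_N$ at cost
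$c$. Then $V(b)\ge(1-2\alpha)\,h\,(b-a)$.
\end{lemma}
\begin{proof}
For each $c\in[a,b]$ fix an optimal outcome with $s\le\alpha$ and $H\ge h$. Let
$M=p(H)-c$ and $F=H-q_0$. By~\eqref{eq:active} we have $M\ge0$ and $H\le1/a$.
Since $V(c)=q_0M$, it follows that $M\ge aV(c)\ge0$.

For $0<d<M$, multiply every follower's hashrate by $1-d/M$ and let the leader
make up the difference. By Proposition~\ref{prop:scale} this is an outcome at
cost $c+d$. Therefore
\begin{align}
V(c+d)&\ge(M-d)\Big(q_0+\frac{Fd}{M}\Big)
=V(c)+d\Big(F-q_0-\frac{Fd}{M}\Big)\notag\\
&\ge V(c)+dH\Big(1-2\alpha-\frac dM\Big).\label{eq:step}
\end{align}
By Proposition~\ref{prop:zero}, $M>0$ at costs arbitrarily close to $a$. So
by~\eqref{eq:step} there are costs $a'\in(a,b)$ arbitrarily close to $a$ with
$V(a')>0$.

Fix such an $a'$ and any $\eta\in(0,1-2\alpha)$. Divide $[a',b]$ into equal
steps of length $d\le\eta aV(a')$. If a step starts at a cost $c$ with
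$V(c)\ge V(a')$, then $d/M\le\eta$, and~\eqref{eq:step} gives
$V(c+d)\ge V(c)+dh(1-2\alpha-\eta)$. By induction this holds at every step, so
$V(b)\ge(1-2\alpha-\eta)h(b-a')$. Now let $\eta\to0$ and $a'\to a$. \qed
\end{proof}

If the leader is cheaper than the followers, the restriction to $\alpha<1/2$
disappears. The designer may even know the costs.

\begin{lemma}[A cheaper leader]\label{lem:adv}
Let $r$ be $(\alpha,h)$-safe in the first-mover game on the instances with a
leader of cost $a$ and $n\in[\ell,N]$ followers of cost $b$. Then
$\alpha h(b-a)\le e\,\Gamma_N$.
\end{lemma}
\begin{proof}
Take an optimal outcome with $N$ followers, $s\le\alpha$ and $H\ge h$.
By~\eqref{eq:active}, $p(H)\ge b$. Let $n=\lfloor(1-\alpha)N\rfloor$, and let
the leader absorb the $N-n\ge\alpha N$ largest followers. It then holds at
least $\alpha H$, so Lemma~\ref{lem:decay} gives
$\alpha h(b-a)\le V_n\le\Gamma_n$. Finally,
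$n+1/\alpha\ge(1-\alpha)(N+1/\alpha)$, so
$\Gamma_n/\Gamma_N\le(1-\alpha)^{-\kappa}=(1+1/\kappa)^\kappa\le e$. \qed
\end{proof}

\subsection{A matching reward function}

Lemma~\ref{lem:decay} suggests how to meet the bound: the reward should be
proportional to the $\kappa$-th power of a follower's share. By~\eqref{eq:br},
that share is about $1/(\delta+1)$ when costs are small relative to the price.
We therefore let the exponent of \happy{} depend on the current reward $x$.
Assume $\ell\ge4/\alpha$, and set
\[
\rho=\frac15\Big(\frac{\ell}{8N}\Big)^{\kappa},\qquad
Q=\frac{\alpha\rho}{128\,b},\qquad
\delta(x)=\kappa+\frac\ell4\Big(\frac{1+\rho}{x+\rho}\Big)^{1/\kappa}.
\]
Let $r^*(H)=1$ for $H\le Q$. For $H\ge Q$, let $r^*(H)$ be the unique
$x\in(0,1]$ with
\begin{equation}\label{eq:rstar}
\ln\frac HQ=\int_x^1\frac{du}{u\,\delta(u)} .
\end{equation}
A constant $\delta$ in~\eqref{eq:rstar} would give exactly \happy. Since
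$\delta(x)$ is positive, bounded and decreasing, $r^*$ is well defined and
regular, with $\eps=1+\delta(x)$ for $H\ge Q$. In that range $\eps\ge2/\alpha$,
and $\eps(Q)\le\ell/2$.

For $H\ge Q$ we regard $H$, $p$ and $\eps$ as functions of $x$. For a cost
$c\in(0,b]$, let $t(x)=(1-c/p)_+/\eps$ be the share given by~\eqref{eq:br}. It
is continuous, it is zero for small $x$, and it is strictly increasing where it
is positive. The following estimates are proved in Appendix~\ref{app:est}.

\begin{proposition}\label{prop:est}
We have $t(1)>1/\ell$ and $t(4\rho)\le1/(2N)$. For $\rho\le x\le1$,
\[
\frac bp\le\frac1{16}\qquad\text{and}\qquad
\frac{d\ln t}{d\ln x}\le\frac{1-t/\alpha}{\kappa}.
\]
\end{proposition}

\begin{lemma}[Safety of $r^*$]\label{lem:upper}
Let $4/\alpha\le\ell\le n\le N$, and let all costs lie in $(0,b]$. In the
first-mover game under $r^*$, every $q_0\ge0$ extends to exactly one outcome.
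An optimal outcome exists. In every optimal outcome $H>Q$, and every miner's
share is at most $\alpha$.
\end{lemma}
\begin{proof}
Let $t_i$ be the function $t$ for follower $i$, and let $f=\sum_{i=1}^n t_i$.
If $H\le Q$, then Proposition~\ref{prop:br} gives each follower a share of at
least $t_i(1)>1/\ell$, which is impossible. So the outcomes correspond to the
values $x\in(0,1)$ with $f(x)\le1$. Over this range $q_0=H(1-f)$ decreases
continuously and strictly from $\infty$ to $0$. This proves the first claim.
Each follower's share is at most $1/\eps\le\alpha/2$.

The leader's utility is
\[
\pi(x)=x\,(1-c_0/p)\,(1-f(x)).
\]
It is continuous, and negative for small $x$. By Proposition~\ref{prop:est},
$f(4\rho)\le1/2<f(1)$. So there is $x^*\ge4\rho$ with $f(x^*)=1/2$, and
\begin{equation}\label{eq:half}
\pi(x^*)\ge4\rho\cdot\tfrac{15}{16}\cdot\tfrac12>\rho .
\end{equation}
Hence a maximum exists. Since $\pi(x)\le x$, every maximizer has $x>\rho$.

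Suppose a maximizer has $s=1-f>\alpha$, so that $f/(1-f)<\kappa$. The factor
$1-c_0/p$ increases with $x$, and Proposition~\ref{prop:est} gives
$df/d\ln x\le f/\kappa$. Thus
\[
\frac{d\ln\pi}{d\ln x}\ge1-\frac{f}{\kappa(1-f)}>0 .
\]
A slightly larger $x$ is still an outcome and pays more, a contradiction. \qed
\end{proof}

The lemmas together give our main result.

\begin{theorem}\label{thm:main}
Fix $0<\alpha<1$, $0<a<b$ and $1\le\ell\le N$. In the first-mover game, let
$h_{\rm com}$ be the supremum of the $h$ for which some reward function is
$(\alpha,h)$-safe on all common-cost instances, or $0$ if there is none. Define
$h_{\rm gen}$ in the same way for general instances.

\smallskip
\noindent(a) If $\alpha\ge1/2$, then $1/(2b)\le h_{\rm com}\le1/b$.

\smallskip
\noindent(b) If $\alpha<1/2$, then
$h_{\rm com}\le\dfrac{\Gamma_N}{(1-2\alpha)(b-a)}$.

\smallskip
\noindent(c) For every $\alpha$,
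$h_{\rm gen}\le\dfrac{e\,\Gamma_N}{\alpha(b-a)}$.

\smallskip
\noindent(d) If $\ell\ge4/\alpha$, then
$h_{\rm com}\ge h_{\rm gen}\ge
\dfrac{\alpha}{640\,b}\Big(\dfrac{\ell}{8N}\Big)^{\kappa}$.

\smallskip
\noindent In particular, let $\ell\ge4/\alpha$ and $b\ge2a$. Then $h_{\rm gen}$
for every $\alpha$, and $h_{\rm com}$ for $\alpha<1/2$, are
$\Theta\big((\ell/N)^{(1-\alpha)/\alpha}/b\big)$, with constants depending only
on $\alpha$.
\end{theorem}
\begin{proof}
Part (a) follows from~\eqref{eq:static} and~\eqref{eq:active}. For (b),
Lemma~\ref{lem:growth} and Lemma~\ref{lem:decay} at cost $b$ give
$(1-2\alpha)h(b-a)\le V(b)\le\Gamma_N$. Part (c) is Lemma~\ref{lem:adv}, and
part (d) is Lemma~\ref{lem:upper} with $h=Q$. Under the last two assumptions,
$\Gamma_N\le(5\ell/(4N))^\kappa$ and $b-a\ge b/2$. \qed
\end{proof}

\begin{corollary}\label{cor:half}
Let $b\ge2a$ and $\beta>0$. If a reward function is $(\alpha,\beta/b)$-safe in
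the first-mover game on all common-cost instances, then
\[
\alpha\ge\frac12-\frac{3(\ell+3)}{\beta(N+3)} .
\]
\end{corollary}
\begin{proof}
Assume $\alpha<1/2$. The function is also safe with cap
$\alpha'=\max(\alpha,1/3)$, for which $\Gamma_N\le(\ell+3)/(N+3)$. By
Theorem~\ref{thm:main}(b), $(1-2\alpha')\beta/2\le(\ell+3)/(N+3)$. Now use
$1-2\alpha\le3(1-2\alpha')$. \qed
\end{proof}

So a reward function that guarantees a constant fraction of the hashrate
guaranteed by the static reward can improve on the static share of $1/2$ by
only $O(\ell/N)$.

\section{Impact of Sybil Attacks}\label{sec:sybil}

Kiffer and Rajaraman observe that relabeling a fixed amount of hashrate does
not change a miner's utility. This is true for every reward function considered
here. The Sybil game concerns a different attack, in which the identities
really act independently and the other miners adjust. Such an attacker has
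fewer options than a first mover, since it can only choose an integer $k$.
Nevertheless, it is as expensive to restrain. The next two lemmas are proved in
Appendix~\ref{app:sybil}.

\begin{lemma}\label{lem:sybil-lower}
Let $\alpha<1/2$. If $r$ is $(\alpha,h)$-safe in the Sybil game on all
common-cost instances, then $(1-2\alpha)\,h\,(b-a)\le4\Gamma_N$.
\end{lemma}

\begin{lemma}\label{lem:sybil-upper}
Let $4/\alpha\le\ell\le n\le N$ and $0<c\le b$. The Sybil game under $r^*$ has
an optimal outcome, and every optimal outcome has $s\le\alpha$ and $H>Q$.
\end{lemma}

Together with~\eqref{eq:active} and~\eqref{eq:static}, they give the following.

\begin{theorem}
Let $4/\alpha\le\ell\le N$ and $b\ge2a$. In the Sybil game, the supremum of the
$h$ for which some reward function is $(\alpha,h)$-safe on all common-cost
instances is $\Theta\big((\ell/N)^{(1-\alpha)/\alpha}/b\big)$ for $\alpha<1/2$,
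and $\Theta(1/b)$ for $1/2\le\alpha<1$. The constants depend only on $\alpha$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Pegging the reward to the hashrate limits the share of a miner who treats its
rivals as fixed. It can also limit a miner who anticipates their response, but
the guaranteed hashrate then falls polynomially in $N/\ell$. If $N$ is
unbounded, no reward function with a positive hashrate guarantee holds a first
mover to any $\alpha<1/2$ over an interval of common costs, or a cheaper first
mover to any $\alpha<1$.

\smallskip
\noindent\textbf{Raising the maximum reward.}
A designer could recover the lost hashrate by scaling up the reward, but the
extra reward would really be paid. The proof of Lemma~\ref{lem:decay} shows
that $V_\ell\ge V_N/\Gamma_N$. So when only $\ell$ followers appear, the leader
earns at least $1/\Gamma_N$ times its profit against $N$ followers.

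\smallskip
\noindent\textbf{Scope.}
We assume one committed miner, linear costs, complete information among the
miners and pure equilibria. The lower bound lets the leader select among the
followers' equilibria, and it says nothing about a designer who can make that
selection. The function $r^*$ needs no selection. Its constants are not
optimized, and we have not analyzed mergers under it. We also leave open
whether rules that use more than the total hashrate can do better.

\section{Related work}\label{sec:related}

The mining game is due to Arnosti and Weinberg~\cite{AW}. The pegged reward and
the form of the Sybil game used here come from~\cite{KR}. Chen, Papadimitriou
and Roughgarden~\cite{CPR} characterize axiomatically the rules
$q_i\,r(H)/H$ with $r$ nondecreasing. Our class contains both their rules and
\happy. Kwon et al.~\cite{Kwon} prove an impossibility result for
decentralization without Sybil costs, in a model where resources grow by
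reinvestment. Garimidi, Neuder and Roughgarden~\cite{GNR} use Tullock contests
for Sybil-proof procurement that avoids winner-take-all equilibria.

A reward function defines a Cournot market with inverse demand $p$, so our
first-mover game is a Stackelberg game. Dixit~\cite{Dixit} studies the value of
commitment in contests. Etro~\cite{Etro} shows that a leader facing free entry
may exclude all followers, an effect similar to
Proposition~\ref{prop:happy}(b). The closest result to our threshold is
Hinnosaar's competitive limit~\cite[Proposition~2]{Hin19}. For a fixed smooth,
strictly decreasing demand whose first-order conditions are sufficient, a
single leader's quantity tends to half of the competitive quantity. He also
gives an example with slow convergence. Theorem~\ref{thm:main} determines what
it costs to stay below that limit up to a given $N$, over all bounded reward
functions. Indexing outcomes by the total they induce, as we do for regular
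functions, follows~\cite{Hin18}.

Splitting a firm into competing units is known as divisionalization~\cite{BCJ}.
Mazorra and Della Penna~\cite{MD} study it as Sybil commitment and show that
Cournot and pro-rata games are vulnerable to it. For reward sharing, they show
that deterring every additional identity forces exponentially small payouts.
Their proof compares consecutive population sizes, and Lemma~\ref{lem:decay} is
an analogue of that recursion for a share cap. Such a recursion bounds profit.
By itself it does not bound hashrate, since a large hashrate is compatible with
a small profit. Proposition~\ref{prop:scale} and
Lemmas~\ref{lem:growth} and~\ref{lem:adv} supply that link.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition~\ref{prop:happy}}\label{app:happy}

Among the outcomes with a given total $H$ and $p>c_0$, the leader prefers the
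one with the smallest follower shares. By Proposition~\ref{prop:br}, its share
and utility are then
\[
s=1-\frac{n(1-c/p)_+}{\eps},\qquad \pi(H)=sH(p-c_0),
\]
where $\eps\in\{1,\delta+1\}$. This $s$ is nondecreasing and right-continuous
in $H$, and it tends to $1-n<0$ as $H\to0$. So the feasible totals, those with
$s\ge0$, form a closed half-line bounded away from $0$. On the compact part
where $p\ge c_0$, the utility $\pi$ is continuous except for a possible upward
jump at $Q$, and it is positive when $p$ is slightly above $c$. Elsewhere the
leader earns at most $0$. Hence an optimal outcome exists, and it has $s>0$ and
$p>c_0$.

If $p>c$ at an optimum, then the right derivative there satisfies
\begin{equation}\label{eq:foc}
\frac{d\ln\pi}{d\ln H}=1-\frac{\eps p}{p-c_0}+\frac{nc}{sp}\le0 .
\end{equation}

\noindent(a) Here $p>c$, so $0<s<1$ and $c/p=1-\eps(1-s)/n$. Substituting this
in~\eqref{eq:foc} and multiplying by $s(1-s)$ gives
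\[
(n-\eps)(1-2s)\le\eps s^2-s(1-s).
\]
If $s<1/2$, the right side is at most $(\eps-1)s^2\le\delta/4$. Thus
$1-2s\le\delta/(4(n-\delta-1))$.

\smallskip
\noindent(b) Suppose $p>c$. Since $n\ge\eps$, we have $s\le c/p$, so the last
term of~\eqref{eq:foc} is at least $n$. Also
$\eps p/(p-c_0)\le(\delta+1)c/(c-c_0)\le n$. The derivative is then at least
$1$, a contradiction. So $p\le c$ and $s=1$. \qed

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

At $x=1$ we have $c/p\le bQ<1/2$ and $\eps\le\ell/2$, so $t(1)>1/\ell$. At
$x=4\rho<1$ we have $\eps\ge(\ell/4)(5\rho)^{-1/\kappa}=2N$, so
$t(4\rho)\le1/(2N)$.

Now let $x\ge\rho$. For $u\ge\rho$ we have $1/u\le2/(u+\rho)$,
so~\eqref{eq:rstar} gives
\[
\ln\frac HQ\le\frac8\ell\int_\rho^1
\frac{(u+\rho)^{1/\kappa-1}}{(1+\rho)^{1/\kappa}}\,du
\le\frac{8\kappa}{\ell}<2 .
\]
Hence $H<8Q$, and
\[
\frac bp=\frac{bH}{x}\le\frac{\alpha\rho}{16x}\le\frac1{16}.
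\]

Let $\omega=1-1/(\alpha\eps)$, which is at least $1/2$. Differentiating
$\eps=1+\delta(x)$ gives
\[
-\frac{d\ln\eps}{d\ln x}=\frac\omega\kappa\cdot\frac{x}{x+\rho}.
\]
We also have $d\ln p/d\ln x=\eps/(\eps-1)\le2$. Therefore
\[
\frac{d\ln(1-c/p)}{d\ln x}\le\frac{2c/p}{1-c/p}\le\frac{4b}{p}
\le\frac{\alpha\rho}{4x}\le\frac\omega\kappa\cdot\frac{\rho}{x+\rho},
\]
where the last step uses $\alpha\le1/\kappa$, $\omega\ge1/2$ and
$x+\rho\le2x$. Adding the last two displays gives
$d\ln t/d\ln x\le\omega/\kappa$. Finally, $t\le1/\eps$ implies
$\omega\le1-t/\alpha$. \qed

\subsection{Proofs for Section~\ref{sec:sybil}}\label{app:sybil}

\noindent\textbf{Proof of Lemma~\ref{lem:sybil-lower}.}
Write $V(c)$ for $V_N$ at cost $c$. For each $c\in[a,b]$ fix an optimal outcome
with $N$ followers, $s\le\alpha$ and $H\ge h$. Let it have $k$ identities, and
put $m=N+k$ and $M=p(H)-c$. Then $V(c)=kMH/m$, and $M\ge aV(c)$
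by~\eqref{eq:active}. Since $1\le k\le\alpha m<m/2$, we have $3\le m<2N$.

Suppose $M>0$, and let $d=M/(m+1)$. By Proposition~\ref{prop:scale}, $m+1$
miners with hashrate $H/(m+1)$ each form an equilibrium at cost $c+d$. Assign
$k+1$ of them to the leader. Then
\[
V(c+d)-V(c)\ge MH\Big(\frac{(k+1)m}{(m+1)^2}-\frac km\Big)
=dH\,\frac{m-2k-k/m}{m+1}.
\]
The integer $m-2k$ is at least $1$, and $k/m<1/2$. So the last numerator is at
least $(m-2k)/2\ge(1-2\alpha)m/2$. As $m\ge3$, we obtain
\begin{equation}\label{eq:sstep}
V(c+d)\ge V(c)+\tfrac13(1-2\alpha)\,h\,d .
\end{equation}
Since $M\ge aV(c)$ and $V(c)\ge MH/m$, the step length satisfies
\begin{equation}\label{eq:slen}
\frac{aV(c)}{2N}\le d\le\frac{V(c)}{h}.
\end{equation}

By Proposition~\ref{prop:zero} there are costs $a'\in(a,b)$ arbitrarily close
to $a$ with $M>0$, and hence with $V(a')>0$. Start at $c=a'$, and replace $c$
by $c+d$ as long as $c+d\le b$. By~\eqref{eq:sstep}, $V$ increases along the
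way. So the margins stay positive, and by~\eqref{eq:slen} the steps are bounded
away from $0$. The process therefore stops at some $\bar c\le b$. There,
\eqref{eq:slen} gives $h(b-\bar c)\le V(\bar c)$, and summing~\eqref{eq:sstep}
gives $(1-2\alpha)h(\bar c-a')\le3V(\bar c)$. By Lemma~\ref{lem:decay} at cost
$\bar c$,
\[
(1-2\alpha)\,h\,(b-a')\le4V(\bar c)\le4\Gamma_N .
\]
Let $a'\to a$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:sybil-upper}.}
As in the proof of Lemma~\ref{lem:upper}, no outcome has $H\le Q$. So the game
with $m=n+k$ miners has exactly one symmetric equilibrium. Its reward $x_m$
solves $t(x_m)=1/m$ and decreases with $m$. The leader earns
\[
W_k=\frac km\,x_m\Big(1-\frac{c}{p}\Big),
\]
with $p$ evaluated at $x_m$. Since $1-c/p=\eps/m$ and $\eps$ is bounded,
$W_k\to0$ as $k\to\infty$. For $k=n$ the followers hold half of the hashrate,
so $W_n>\rho$ by~\eqref{eq:half}. Thus an optimal $k$ exists, and every optimal
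$k$ has $x_m>\rho$.

Suppose an optimal $k$ has $k>\alpha m$. Then $k>4$, so $k-1$ is also a
feasible choice. Because $t\le\alpha/2$, the last inequality of
Proposition~\ref{prop:est} can be written as
\[
-\frac{d\ln(1/t-1/\alpha)}{d\ln x}\le\frac1\kappa .
\]
Integrating from $x_m$ to $x_{m-1}$ gives
\[
\frac{x_{m-1}}{x_m}\ge\Big(\frac{m-1/\alpha}{m-1-1/\alpha}\Big)^{\kappa}
\ge\exp\Big(\frac{\kappa}{m-1/\alpha}\Big)
\ge1+\frac{\kappa}{m-1/\alpha}=\frac{m-1}{m-1/\alpha}.
\]
The factor $1-c/p$ is larger at $x_{m-1}$ than at $x_m$. Hence
\[
\frac{W_{k-1}}{W_k}\ge\frac{(k-1)\,m}{k\,(m-1)}\cdot\frac{m-1}{m-1/\alpha}
=\frac{1-1/k}{1-1/(\alpha m)}>1,
\]
which contradicts optimality. So $s=k/m\le\alpha$. \qed

\end{document}
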